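# Sharp Phase Transition Bounds for Complex Bayesian Approximate Message Passing with Improper Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the circularly symmetric matrix is the best i.i.d. zero-mean Gaussian measurement matrix for complex Bayesian approximate message passing (CB-AMP). It is not. Let $\kappa\in[0,1]$ be the circularity coefficient of the matrix elements, and let $\alpha_\kappa$ be the noiseless recovery threshold of the corresponding state evolution. We determine the exact infimum and supremum of $\alpha_\kappa/\alpha_0$ over nondegenerate i.i.d. priors with finite fourth moment. The supremum is $2/(1+\sqrt{1-\kappa^2})$. For $0<\kappa<1$, the infimum is $1/G(\kappa)$, where $G$ solves an explicit equation and grows like $\frac12\log\frac1{1-\kappa}$ as $\kappa\to1$. A real matrix can therefore at most double the threshold, and we show that it can lower the threshold by an arbitrarily large factor. For Bernoulli-Gaussian signals with small enough sparsity rate and large enough mean, a real matrix more than halves it. State evolution is shown to track the algorithm for all the priors in these examples.

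## I. Introduction

Approximate message passing (AMP) [1] recovers a signal from few linear measurements, and its error is predicted by a recursion called state evolution. A complex version was analyzed in [2]. Meng, Wu, Kuang and Lu [3] obtained complex Bayesian AMP (CB-AMP) from expectation propagation (EP), together with a scalar state evolution. Their model specifies only the mean and variance of the i.i.d. matrix elements. However, a complex random variable has a further second-order parameter, the circularity coefficient
$$\kappa=\bigl|\mathbb E A_{ai}^2\bigr|\,/\,\mathbb E|A_{ai}|^2 .$$
The matrix is *proper* if $\kappa=0$, and it is real up to a common phase if $\kappa=1$. The circular effective noise in [3] does not hold for all $\kappa$: with a real matrix, a real prior and no noise, every iterate is real. This leaves the question of how much $\kappa$ can move the phase transition, and in which direction.

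The two endpoints have been studied separately. For $\kappa=0$, state evolution is now proved even for non-separable denoisers [4]. The case $\kappa=1$ is a multiple measurement vector problem. Its matrix state evolution appears in [5], [6], and [6] proves equivariance under linear maps of the signal. Using the replica method, [7] finds the same error for common and for independent real matrices when the prior is isotropic Bernoulli-Gaussian, and it also treats complex signals with real and complex matrices. We know of no comparison that covers general priors or intermediate $\kappa$. In this paper, we prove that the noiseless thresholds for Gaussian matrices satisfy
$$\frac{1}{G(\kappa)}\le\frac{\alpha_\kappa}{\alpha_0}\le L(\kappa)=\frac{2}{1+\sqrt{1-\kappa^2}},\qquad 0<\kappa<1,\tag{1}$$
for every nonconstant prior with finite fourth moment. Here $G=G(\kappa)$ is given by the unique solution with $G>1$, $b_*>0$ of
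$$G+\kappa^2b_*=G^2-\kappa^2b_*^2=(1-\kappa^2)\exp(2G-2).\tag{2}$$
Neither constant can be improved, for any $\kappa$. We also give noisy versions of both bounds, a criterion for slight impropriety to help, and an application to the Bernoulli-Gaussian family of [3].

## II. Derivation of Widely Linear CB-AMP via EP

### A. System Model

We observe
$$\mathbf y=\mathbf{Ax}+\mathbf w,\qquad \mathbf A=\sqrt p\,\mathbf A'+\jmath\sqrt q\,\mathbf A'',$$
where $p=(1+\kappa)/2$, $q=(1-\kappa)/2$, and $\mathbf A',\mathbf A''$ are independent $M\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ elements. Up to a complex scalar, this covers every i.i.d. zero-mean Gaussian matrix. The measurement rate is $\alpha=M/N$.

The noise is i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma\ge0$, and the signal is i.i.d. with known prior $p_0$. Matrix, signal and noise are independent. Throughout, $p_0$ has finite fourth moment and is *nondegenerate*: it is not a point mass and, when $\kappa=1$, it is not supported on a line. We write $k=\kappa^2$ and $\nu=\sigma^2/2$.

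Identify $\mathbb C$ with $\mathbb R^2$. Then $A_{ai}$ acts as $\sqrt pA'_{ai}I+\sqrt qA''_{ai}J$, where $J$ is the rotation by $\pi/2$. For symmetric $2\times2$ matrices, $\preceq$ denotes the positive semidefinite order and $\langle E,F\rangle=\operatorname{tr}(EF)$. Define
$$T(E)=pE+qJEJ^{\mathsf T},\qquad \Psi(E)=T\bigl(T(E)^{-1}\bigr).$$
We write $\Psi_\kappa$ when the value of $\kappa$ matters. The domain of $\Psi$ is $\{E\succeq0,\ E\ne0\}$ if $\kappa<1$, and $\{E\succ0\}$ if $\kappa=1$.

The map $T$ is self-adjoint, preserves order and fixes $I$. Hence $\Psi$ reverses order, is homogeneous of degree $-1$, and is the gradient of the concave function $\log\det T(E)$. If $E$ has eigenvalues $e\pm b$ with $0\le b\le e$, then in its eigenbasis $T(E)=\operatorname{diag}(e+\kappa b,e-\kappa b)$ and
$$\Psi(E)=\frac{\operatorname{diag}(e-kb,\ e+kb)}{e^2-kb^2}.\tag{3}$$

### B. Approximate inference using EP

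For $S\succ0$, let $R=x+S^{-1/2}z$, where $x\sim p_0$ and $z\sim\mathcal N(0,I)$ are independent. Denote the posterior mean and covariance of $x$ by $f_a(R,S)$ and $f_c(R,S)$. Let $\mathcal M(S)=\mathbb Ef_c(R,S)$ be the minimum mean square error (MMSE) matrix, and let $\mathcal I(S)$ be the mutual information between $x$ and $R$. We use two known properties.

**(P1)** If $S\preceq S'$, then $\mathcal M(S')\preceq\mathcal M(S)\preceq\operatorname{Cov}(x)$, because adding noise degrades the observation. Moreover, $\mathcal M(S)$ has the same kernel as $\operatorname{Cov}(x)$, because the posterior is equivalent to the prior.

**(P2)** On $S\succ0$, the function $\mathcal I$ is concave, with gradient $\mathcal M/2$ and Hessian $-\frac12\mathbb E[f_c\otimes f_c]$ [8], [9]. The Hessian is continuous, since the variables $\|f_c\|^2\le\mathbb E[|x|^4\mid R]$ are uniformly integrable.

In [3], the EP messages are projected onto circular Gaussians. We project onto all Gaussians on $\mathbb R^2$, as in the vectorial algorithm of [10]. If the incoming messages have covariances $V_i$, factor $a$ sees the covariance $\Gamma\approx\nu I+\sum_iA_{ai}V_iA_{ai}^{\mathsf T}$. Variable $i$ then receives the precision $\sum_aA_{ai}^{\mathsf T}\Gamma^{-1}A_{ai}\approx\alpha T(\Gamma^{-1})$. Keeping the Onsager term leads to Algorithm 1. These approximations only motivate the algorithm, and no proof below uses them.

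> **Algorithm 1: Widely linear CB-AMP**
>
> 1) Initialization: $t=1$, $\hat x_i^1=\mathbb Ex$, $g_a^0=0$, $V^1=E^1=\operatorname{Cov}(x)$.
>
> 2) Factor node update: set $\Gamma^t=\nu I+T(E^t)$ and
> $$g_a^t=(\Gamma^t)^{-1}\Bigl(y_a-\sum_iA_{ai}\hat x_i^t+T(V^t)g_a^{t-1}\Bigr).$$
>
> 3) Variable node update: set $S^t=\alpha T((\Gamma^t)^{-1})$ and
> $$R_i^t=\hat x_i^t+(S^t)^{-1}\sum_aA_{ai}^{\mathsf T}g_a^t,\qquad \hat x_i^{t+1}=f_a(R_i^t,S^t),$$
> $$V^{t+1}=\frac1N\sum_if_c(R_i^t,S^t),\qquad E^{t+1}=\mathcal M(S^t).$$
>
> 4) Increase $t$ by one and return to step 2).

For $\kappa=0$, both $\Gamma^t$ and $S^t$ are multiples of $I$. We then recover CB-AMP, with its variances replaced by their large system values.

## III. State Evolution Analysis

### A. State evolution equations

The deterministic part of Algorithm 1 is
$$E^1=\operatorname{Cov}(x),\qquad E^{t+1}=\mathcal M\bigl(\alpha\Psi(E^t+\nu I)\bigr).\tag{4}$$
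We first show that (4) describes the actual error when $f_c(\cdot,S)$ is bounded for each $S$, locally uniformly in $S$. This condition holds for compactly supported priors. It also holds for Bernoulli-Gaussian priors. Their posterior is $(1-\omega)\delta_0+\omega\mathcal N(m,V)$, where $V$ does not depend on $R$ and $(1-\omega)/\omega\propto\exp(-m^{\mathsf T}V^{-1}m/2)$.

As in [4], we lift the iteration to a real one and apply the theorem of Gerbelot and Berthier [11, Theorem 1 and its matrix-valued extension], in the following form. Let $\mathbf W$ be $M\times2N$ with i.i.d. $\mathcal N(0,1/N)$ elements, and consider the two-column iterates
$$\mathbf U^t=\mathbf W\varphi^t(\mathbf H^t)-\psi^{t-1}(\mathbf U^{t-1})B_t^{\mathsf T},\qquad 
\mathbf H^{t+1}=\mathbf W^{\mathsf T}\psi^t(\mathbf U^t)-\varphi^t(\mathbf H^t)C_t^{\mathsf T}.$$
Here $\varphi^1$ is constant and $\psi^0=0$. The matrices $B_t$ and $C_t$ are $1/N$ times the sums of the row-wise Jacobians of $\varphi^t$ and $\psi^t$. Suppose that the maps are uniformly Lipschitz, and that the expected normalized inner products of their outputs converge for jointly Gaussian inputs with i.i.d. rows. Then uniformly pseudo-Lipschitz functions of $\mathbf U^t$ and $\mathbf H^{t+1}$ approach, in probability, their expectations under i.i.d. centered Gaussian rows. The row covariances are $\lim N^{-1}\mathbb E(\varphi^t)^{\mathsf T}\varphi^t$ and $\lim N^{-1}\mathbb E(\psi^t)^{\mathsf T}\psi^t$, respectively, evaluated at the Gaussian inputs.

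Condition on $\mathbf x,\mathbf w$ and take $\mathbf W=[\mathbf A',\mathbf A'']$. From the rows $h_i$ of $\mathbf H^{t+1}$, form
$$\xi_i=\sqrt p\,h_i+\sqrt q\,J^{\mathsf T}h_{N+i},\qquad d_i^{t+1}=x_i-f_a\bigl(x_i+(S^t)^{-1}\xi_i,S^t\bigr),$$
and set $d_i^1=x_i-\mathbb Ex$. Let rows $i$ and $N+i$ of $\varphi^t$ be $\sqrt p\,d_i^t$ and $\sqrt q\,Jd_i^t$. Let row $a$ of $\psi^t(\mathbf U)$ be $(\Gamma^t)^{-1}(u_a+w_a)$.

Since $\partial f_a/\partial R=f_cS$, these maps are uniformly Lipschitz, $C_t=\alpha(\Gamma^t)^{-1}$, and $B_t=-T(V^t)$ for $t\ge2$. The required limits exist almost surely by the law of large numbers. Row $a$ of $\mathbf W\varphi^t$ is $\sum_iA_{ai}d_i^t$. By induction, $d_i^t=x_i-\hat x_i^t$, the rows of $\psi^t$ are $g_a^t$, and
$$\xi_i=\sum_aA_{ai}^{\mathsf T}g_a^t-S^td_i^t=S^t(R_i^t-x_i).$$
If $d_i^t$ has limiting second moment $E^t$, the rows of $\mathbf U^t$ have covariance $T(E^t)$ and those of $\mathbf H^{t+1}$ have covariance $\alpha(\Gamma^t)^{-1}$. Thus $\xi_i$ has covariance $S^t$, and $d_i^{t+1}$ has second moment $\mathcal M(S^t)$. This proves the following.

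**Proposition 1.** *Suppose that $f_c$ is bounded as above. For each fixed $t$, as $N\to\infty$ and $M/N\to\alpha$,*
$$\frac1N\sum_i(x_i-\hat x_i^t)(x_i-\hat x_i^t)^{\mathsf T}\to E^t\quad\text{in probability.}$$

In the sequel we study (4), for which boundedness of $f_c$ is not needed. The map in (4) preserves order and $E^2\preceq E^1$, so $E^t$ decreases. Define the final error and the noiseless threshold by
$$D_\kappa(\alpha)=\lim_{t\to\infty}\operatorname{tr}E^t,\qquad \alpha_\kappa=\inf\{\alpha:\ D_\kappa(\alpha)=0\text{ when }\sigma=0\}.$$
Induction on $t$ gives two comparison rules.

**(C1)** The recursion started from $E\preceq\operatorname{Cov}(x)$ stays below (4). In particular, $E\preceq\mathcal M(\alpha\Psi(E+\nu I))$ implies $D_\kappa(\alpha)\ge\operatorname{tr}E$.

**(C2)** If $\alpha'\Psi_{\kappa'}\succeq\alpha\Psi_\kappa$ pointwise, then $D_{\kappa'}(\alpha')\le D_\kappa(\alpha)$.

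For proper matrices we have the familiar formula
$$\alpha_0=\sup_{s>0}h(s),\qquad h(s)=\tfrac s2\operatorname{tr}\mathcal M(sI)\in(0,1].\tag{5}$$
Indeed, the error contracts geometrically if $\alpha>\sup h$, while (C1) applies to $E=\mathcal M(sI)$ if $\alpha<h(s)$.

Suppose that $p_0$ is invariant under a rotation by an angle outside $\pi\mathbb Z$. Then every $E^t$ is a multiple of $I$, and by (3) the recursion does not depend on $\kappa$. This covers the zero-mean prior simulated in [3]. Any effect of $\kappa$ must therefore come from less symmetric priors.

### B. Bounding the loss

The constant $L$ in (1) satisfies $L-1=kL^2/4$, so that
$$L(1-ku)-(1-ku^2)=k(u-L/2)^2\ge0.\tag{6}$$
Take $u=b/e$. By (3) and (6), the smaller eigenvalue of $\Psi_\kappa(E)$ is at least $1/(Le)$. Hence $L\Psi_\kappa\succeq\Psi_0$, and (C2) gives
$$D_\kappa(L\alpha)\le D_0(\alpha).\tag{7}$$

### C. Bounding the gain

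Let $0<\kappa<1$. Treating the larger eigenvalue in the same way bounds the gain only by $(1+k)/(1-k)$, which is exponentially larger than the true value as $\kappa\to1$. We instead construct a barrier that the recursion cannot cross. The argument is in the spirit of potential functions for vector recursions [12], but our barrier does not depend on the prior.

We first construct $G$. Define
$$\Delta(e)=(1-k)\exp(2e-2),\qquad \beta(e)=\sqrt{(e^2-\Delta(e))/k}.$$
Since $e^2\exp(-2e)$ decreases for $e\ge1$, the set of $e\ge1$ with $e^2>\Delta(e)$ is a bounded interval $[1,\bar e)$. Differentiating on this interval, we obtain
$$k\beta\beta'=e-\Delta,\qquad k^2\beta^3\beta''=-\Delta\bigl(k\beta^2+(e-1)^2\bigr)<0.\tag{8}$$
Thus $\beta$ is strictly concave, $\beta(1)=\beta'(1)=1$, and $\beta'\to-\infty$ at $\bar e$. Let $G$ be the unique point with $\beta'(G)=-1$, and let $b_*=\beta(G)<G$. By (8), these conditions are equivalent to (2).

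Since $G\le\Delta(G)\le2G$, we have $2G=\log\frac1{1-k}+\log G+O(1)$. In particular, $G\sim\frac12\log\frac1{1-\kappa}$ as $\kappa\to1$.

Our goal is the inequality
$$\sigma^2+D_0(G\alpha)\le G\bigl(\sigma^2+D_\kappa(\alpha)\bigr).\tag{9}$$
We may assume that the left side is positive. By continuity, the proper recursion at rate $G\alpha$ then converges to
$$E_0=\mathcal M(sI),\qquad s=\frac{2G\alpha}{\sigma^2+D_0(G\alpha)}.$$
Start the improper recursion at rate $\alpha$ from $E_0$, and write it as
$$F_n=\frac s\alpha(E_n+\nu I),\qquad S_n=s\Psi(F_n),\qquad E_{n+1}=\mathcal M(S_n).$$
The eigenvalues of $F_0$ are $G\pm b$ for some $b\in[0,G]$. There are two cases.

*Case $b\le b_*$.* By (2) and (3), the larger eigenvalue of $\Psi(F_0)$ is $(G+kb)/(G^2-kb^2)\le1$. Hence $S_0\preceq sI$ and $E_1\succeq E_0$. Rule (C1) gives $D_\kappa(\alpha)\ge D_0(G\alpha)$, which implies (9).

*Case $b>b_*$.* Consider the concave function
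$$\Phi(F)=\log\det T(F)-\operatorname{tr}F,\qquad \nabla\Phi=\Psi-I.$$
By (2),
$$\Phi(F_0)=\log(G^2-kb^2)-2G<\log(1-k)-2.\tag{10}$$
On the other hand, every $F\succeq0$ of trace $2$ has $\det T(F)\ge1-k$, so that
$$\Phi(F)\ge\log(1-k)-2\quad\text{whenever }\operatorname{tr}F=2.\tag{11}$$

Next we show that $\Phi\le\Phi(F_0)$ along the whole polygon $F_0,F_1,\dots$. Put $S_{-1}=sI$, so that $E_j=\mathcal M(S_{j-1})$ for all $j\ge0$. By (P2),
$$2\mathcal I(S)-2\mathcal I(S_{j-1})\le\langle E_j,S-S_{j-1}\rangle\quad\text{for all }S\succ0.$$
Summing around the cycle $S_{-1},S_0,\dots,S_{n-1},S_{-1}$, we have
$$0\le\sum_{j=0}^{n-1}\langle E_j,S_j-S_{j-1}\rangle+\langle E_n,S_{-1}-S_{n-1}\rangle
=-\sum_{j=0}^{n-1}\langle S_j-sI,E_{j+1}-E_j\rangle.$$
Define $\delta_j=\langle\nabla\Phi(F_j),F_{j+1}-F_j\rangle$, which equals $\alpha^{-1}\langle S_j-sI,E_{j+1}-E_j\rangle$. The last display says that every partial sum of the $\delta_j$ is nonpositive. For $0\le\theta\le1$, concavity of $\Phi$ then gives
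$$\Phi\bigl(F_n+\theta(F_{n+1}-F_n)\bigr)\le\Phi(F_0)+\sum_{j<n}\delta_j+\theta\delta_n\le\Phi(F_0),$$
where the last step holds because the added term is a convex combination of two partial sums.

By (10) and (11), the polygon never meets the set $\operatorname{tr}F=2$. It starts at trace $2G>2$, so $\operatorname{tr}F_n>2$ for all $n$. Equivalently,
$$\sigma^2+\operatorname{tr}E_n>\frac{2\alpha}s=\frac{\sigma^2+D_0(G\alpha)}G.$$
Rule (C1) now yields (9). We have obtained our main bounds.

**Theorem 1.** *For every prior as in Section II-A, every $\alpha>0$ and every $\sigma\ge0$, inequality (7) holds for $0<\kappa\le1$ and inequality (9) holds for $0<\kappa<1$. In particular, the noiseless thresholds satisfy (1), and $\alpha_1\le2\alpha_0$.*

### D. Slightly improper matrices

We now determine which way the threshold moves for small $\kappa$. Let $\sigma=0$ and write
$$\mathcal M(S)=e(S)\bigl(I+Y(S)\bigr),$$
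where $Y(S)$ is traceless with eigenvalues $\pm u(S)$. Thus $u\in[0,1]$ is the circularity coefficient of the *estimation error*. We abbreviate $u(sI)$ as $u(s)$, and similarly for $e$ and $Y$. Assume that $h$ has a *well-separated* maximizer $s_*$, meaning that its supremum outside any neighborhood of $s_*$ is less than $h(s_*)$.

For $\kappa<1$, continuity and (C1) show that $\alpha_\kappa$ is the supremum of the rates at which (4) has a nonzero fixed point. By (3), these fixed points are the matrices $\mathcal M(S)$ for which, with some $s>0$,
$$S=s\bigl(I-kY(S)\bigr),\qquad \alpha=s\,e(S)\bigl(1-ku(S)^2\bigr).\tag{12}$$
For each $s$, the first equation has a solution, by Brouwer's theorem on the disk of traceless symmetric matrices of norm at most one.

Every solution has $S\succeq(1-k)sI$, and hence $\alpha\le h((1-k)s)/(1-k)$. Fix a compact neighborhood $K\subset(0,\infty)$ of $s_*$. For small $k$, the rates arising from $s\notin K$ stay a fixed distance below $\alpha_0$.

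On $K$ we have $S=sI-ksY(s)+o(k)$ uniformly. The derivative of $\mathcal M$ is self-adjoint by (P2), so
$$e(S)=e-\frac{ks}2\Bigl\langle Y,\frac{d}{ds}\mathcal M(sI)\Bigr\rangle+o(k)
=e-\frac{ks}2\bigl(2e'u^2+e\,(u^2)'\bigr)+o(k),$$
with the functions on the right evaluated at $s$. Substituting into (12), we get
$$\alpha=h-k\Bigl(sh'u^2+\frac s2\,h\,(u^2)'\Bigr)+o(k).$$
The coefficient of $k$ is continuous, and $h'(s_*)=0$. Taking $s=s_*$ bounds $\alpha_\kappa$ from below, and shrinking $K$ gives the matching upper bound.

**Theorem 2.** *If $h$ has a well-separated maximizer $s_*$, then*
$$\frac{\alpha_\kappa}{\alpha_0}=1-\frac{\kappa^2}2\,s_*\,(u^2)'(s_*)+o(\kappa^2)\qquad(\kappa\to0).$$

So slight impropriety helps if, at the bottleneck $s_*$, the error becomes more improper as the signal-to-noise ratio grows. It hurts if the error becomes less improper there.

## IV. Results for Sparse Signals

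### A. The sparse limit

From now on $\sigma=0$. Fix finitely many distinct nonzero points $v_l\in\mathbb R^2$ and weights $\omega_l>0$. Let
$$p_0=\Bigl(1-\rho\sum_l\omega_l\Bigr)\delta_0+\rho\sum_l\omega_l\delta_{v_l},\qquad \lambda=2\log\frac1\rho,\qquad\rho\to0.$$
We need a two-dimensional form of the all-or-nothing behavior of sparse MMSE functions [13].

Fix $S\succ0$ with $v_l^{\mathsf T}Sv_l\ne1$ for all $l$, and observe $x=v_l$ at precision $\lambda S$. The log-likelihood ratio of another support point $v$ against $v_l$ is
$$-\tfrac\lambda2(v-v_l)^{\mathsf T}S(v-v_l)+O_P(\sqrt\lambda).$$
The prior log-odds are $\lambda/2+O(1)$ for $v=0$, and $O(1)$ otherwise. Hence $f_a$ tends in probability to $v_l$ if $v_l^{\mathsf T}Sv_l>1$, and to $0$ if $v_l^{\mathsf T}Sv_l<1$. Since $\mathcal M=\mathbb E[x(x-f_a)^{\mathsf T}]$, bounded convergence gives
$$\rho^{-1}\mathcal M(\lambda S)\to\sum_{l:\ v_l^{\mathsf T}Sv_l<1}\omega_lv_lv_l^{\mathsf T}.\tag{13}$$

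Let $d$ be the minimum distance between support points. Nearest-point decisions give $\operatorname{tr}\mathcal M(\lambda sI)\le C\rho^{sd^2/4}$, with $C$ independent of $s$ and $\rho$. Therefore
$$\sup_{s\ge8/d^2}\ s\,\rho^{-1}\operatorname{tr}\mathcal M(\lambda sI)\to0.\tag{14}$$

Divide the points $v_l$ into nonempty groups $0,\dots,m$. Let $Q_j$ be the sum of $\omega_lv_lv_l^{\mathsf T}$ over groups $0,\dots,j$, with $Q_{-1}=0$. Take $\alpha=a\rho\lambda$ and $\hat E^t=E^t/\rho$, so that $S^t=\lambda a\Psi(\hat E^t)$.

First suppose that
$$Q_m\succ0\quad\text{and}\quad a\,v_l^{\mathsf T}\Psi(Q_m)v_l<1\ \text{ for all }l.\tag{15}$$
Let $E=(1-\epsilon)\rho Q_m$ with a small fixed $\epsilon>0$. By (13), $\rho^{-1}\mathcal M(\alpha\Psi(E))\to Q_m$. So (C1) applies for small $\rho$, and recovery fails.

Suppose instead that
$$\kappa<1\quad\text{and}\quad a\,v^{\mathsf T}\Psi(Q_j)v>1\ \text{ for all }j\text{ and all }v\text{ in group }j.\tag{16}$$
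Choose $a'<a$ for which (16) still holds and no $a'v_l^{\mathsf T}\Psi(Q_j)v_l$ equals $1$. Initially $\hat E^1\preceq Q_m$.

If $\hat E^t\preceq Q_j+o(1)I$, then $S^t\succeq\lambda a'\Psi(Q_j)$ for small $\rho$. Since $\Psi$ reverses order, $a'v^{\mathsf T}\Psi(Q_j)v>1$ for all $v$ in groups $j,\dots,m$. By (13), it follows that $\hat E^{t+1}\preceq Q_{j-1}+o(1)I$.

After $m+1$ steps, $\operatorname{tr}\hat E^t=o(1)$. Now $\Psi(\hat E)\succeq I/\operatorname{tr}\hat E$, so (14) with $s=a/\operatorname{tr}\hat E^t$ shows that, for small $\rho$, every further step at least halves the trace. Hence recovery succeeds.

**Lemma 1.** *For all sufficiently small $\rho$, condition (15) implies $\alpha_\kappa\ge a\rho\lambda$, and condition (16) implies $\alpha_\kappa\le a\rho\lambda$.*

### B. Sharpness of the bounds

We begin with the gain. Let $0<\kappa<1$. We choose the prior so that the error is removed one group at a time along the curve $b=\beta(e)$, which is a level curve of $\Phi$. This resembles power allocation for sparse superposition codes [14]. Here, however, all nonzero symbols have the same power, and their phases determine the decoding order.

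Put $e_j=1+j(G-1)/m$ for $0\le j\le m$, and
$$c_j=\frac{\beta(e_j)-\beta(e_{j-1})}{e_j-e_{j-1}},\qquad 1\le j\le m.$$
By strict concavity, the $c_j$ are distinct and lie in $(-1,1)$. Define $\theta_j\in(0,\pi/2)$ by $\cos2\theta_j=c_j$.

Group $0$ is the point $1$ with weight $2$. For $j\ge1$, group $j$ consists of the two points $\exp(\pm\jmath\theta_j)$, each with weight $e_j-e_{j-1}$. This group contributes $(e_j-e_{j-1})\operatorname{diag}(1+c_j,1-c_j)$, so
$$Q_j=\operatorname{diag}\bigl(e_j+\beta(e_j),\ e_j-\beta(e_j)\bigr).$$
For group $0$ we have $v^{\mathsf T}\Psi(Q_0)v=1$. For $v$ in group $j\ge1$, (3) and (8) give
$$v^{\mathsf T}\Psi(Q_j)v=\frac{e_j-k\beta(e_j)c_j}{\Delta(e_j)}=1-\frac{k\beta(e_j)}{\Delta(e_j)}\bigl(c_j-\beta'(e_j)\bigr).$$
This tends to $1$ uniformly in $j$ as $m\to\infty$. Thus any $a>1$ satisfies (16) once $m$ is large.

For the proper matrix, $Q_m\succ0$ and $\Psi_0(Q_m)=I/G$, so any $a<G$ satisfies (15). Taking $m$ large and then $\rho$ small, Lemma 1 brings $\alpha_\kappa/\alpha_0$ arbitrarily close to $1/G$.

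To treat real matrices, note that for $b<e$,
$$\frac{e-kb}{e^2-kb^2}\le\frac1e\le\frac2{e+b},\qquad \frac{e+kb}{e^2-kb^2}\le\frac1{e-b}.\tag{17}$$
Hence $2\Psi_1\succeq\Psi_\kappa$, and $\alpha_1\le2\alpha_\kappa$ by (C2). The priors above are not supported on a line, and $G(\kappa)\to\infty$. So $\alpha_1/\alpha_0$ can be arbitrarily small.

Next we consider the loss. Let $0<\kappa\le1$ and $0<u<1$. Put $Q=\operatorname{diag}(1+u,1-u)$ and $\Psi_\kappa(Q)=\operatorname{diag}(\gamma_1,\gamma_0)$. Take two groups with one point each:
$$v_0=(0,\gamma_0^{-1/2}),\quad \omega_0=(1-u)\gamma_0,\qquad v_1=(\gamma_1^{-1/2},0),\quad \omega_1=(1+u)\gamma_1.$$
Then $Q_1=Q$ and $v_l^{\mathsf T}\Psi_\kappa(Q)v_l=1$, so any $a<1$ satisfies (15).

For the proper matrix, (17) and (6) give
$$v_0^{\mathsf T}\Psi_0(Q_0)v_0=2/\omega_0\ge2,\qquad v_1^{\mathsf T}\Psi_0(Q_1)v_1=1/\gamma_1\le2.$$
So any $a>\gamma_1$ satisfies (16). It follows that
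$$\liminf_{\rho\to0}\frac{\alpha_\kappa}{\alpha_0}\ge\frac1{\gamma_1}=\frac{1-ku^2}{1-ku},$$
which tends to $L$ as $u\uparrow L/2$. Together with Theorem 1, this settles both extremes.

**Theorem 3.** *Over the priors of Section II-A, for each $0<\kappa<1$,*
$$\inf_{p_0}\frac{\alpha_\kappa}{\alpha_0}=\frac1{G(\kappa)},\qquad \sup_{p_0}\frac{\alpha_\kappa}{\alpha_0}=L(\kappa).$$
*For $\kappa=1$, the infimum is $0$ and the supremum is $2$. All these values are approached by finitely supported priors. For the infima, the nonzero support points can be taken on the unit circle.*

Some values are listed below.

| $\kappa$ | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|
| Supremum of the loss $\alpha_\kappa/\alpha_0$ | 1.07 | 1.39 | 1.75 | 2 |
| Supremum of the gain $\alpha_0/\alpha_\kappa$ | 1.40 | 2.51 | 3.92 | $\infty$ |

### C. Bernoulli-Gaussian signals

A substantial gain already occurs in the family considered in [3],
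$$p_0=(1-\rho)\delta_0+\rho\,\mathcal{CN}(\mu,\tau),\qquad\tau>0.$$
Let $\mu\ne0$. Multiplying $x$ by a nonzero complex constant does not change the thresholds, so we take $\mu=1$. Then $x=\chi\,(1+\zeta_1,\zeta_2)$, where $\chi$ is Bernoulli$(\rho)$ and $\zeta_1,\zeta_2$ are $\mathcal N(0,\tau/2)$, all independent.

Let $\operatorname{mmse}(s)$ be the scalar MMSE of $\chi\zeta_2$ at signal-to-noise ratio $s$, and let $\alpha_{\mathbb R}=\sup_ss\operatorname{mmse}(s)$. This number does not depend on $\tau$. Revealing $\chi$ and letting $s\to\infty$ shows that $\alpha_{\mathbb R}\ge\rho$.

We claim that $\alpha_1\le\alpha_{\mathbb R}$. Take $\kappa=1$ and $\alpha>\alpha_{\mathbb R}$. The prior is invariant under conjugation, so $E^t=\operatorname{diag}(\varepsilon_t,\eta_t)$ and $S^t=\operatorname{diag}(\alpha/\varepsilon_t,\alpha/\eta_t)$. Using only the imaginary part of $R$ gives $\eta_{t+1}\le(\alpha_{\mathbb R}/\alpha)\eta_t$. Hence $\eta_t\to0$.

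Fix $t_0$. For $t\ge t_0$, we have $S^t\succeq\operatorname{diag}(\alpha/\varepsilon_{t_0},\alpha/\eta_t)$. In this weaker channel, estimate $\operatorname{Re}x$ by
$$\operatorname{Re}R\cdot\mathbf 1\{|\operatorname{Im}R|>\eta_t^{1/4}\}.$$
The indicator tends to $\chi$ in probability, so $\lim_t\varepsilon_t\le(\rho/\alpha)\varepsilon_{t_0}$. Letting $t_0\to\infty$ and using $\alpha>\rho$ gives $\varepsilon_t\to0$, as claimed.

To bound $\alpha_{\mathbb R}$, observe $r=\theta+z$, with $\theta=\sqrt s\,\chi\zeta_2$ and $z\sim\mathcal N(0,1)$. Estimate $\theta$ by $r\,\mathbf 1\{r^2>\lambda\}$. Given $\chi=0$, the risk is $O(\rho\sqrt\lambda)$. Given $\chi=1$, the variable $r$ is centered Gaussian and $\mathbb E[\theta^2\mid r]\le1+r^2$. The risk is then at most $2+c\lambda$, where
$$c=\sup_{\ell>0}\ \ell^{-2}\,\mathbb E\bigl[z^2\mathbf 1\{|z|\le\ell\}\bigr].$$
The supremum is attained. Setting the derivative to zero there gives $c=\ell\exp(-\ell^2/2)/\sqrt{2\pi}<0.242$. Thus, for small $\rho$ and every $\tau>0$,
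$$\alpha_1\le0.243\,\rho\lambda.$$

For the proper matrix, evaluate (5) at $s=0.99\lambda$. When $\tau=0$, (13) gives $h(s)/(\rho\lambda)\to0.495$ as $\rho\to0$. For fixed $\rho$, the value $h(s)$ is continuous at $\tau=0$, because the law of $(\chi,R)$ converges in total variation and $x-\chi\to0$ in mean square. Hence $\alpha_0\ge0.49\,\rho\lambda$ for small $\rho$ and then small $\tau$. We conclude the following.

**Theorem 4.** *For the Bernoulli-Gaussian prior with $\mu=0$, the threshold does not depend on $\kappa$. For every sufficiently small $\rho$, there is $K_\rho<\infty$ such that $\alpha_1<\alpha_0/2$ whenever $|\mu|^2/\tau>K_\rho$.*

## V. Conclusion

We have determined how far the impropriety of an i.i.d. Gaussian matrix can move the phase transition of Bayesian AMP for complex signals. The sharp factors are $L(\kappa)\le2$ for the loss and $G(\kappa)$ for the gain, and the latter diverges logarithmically as the matrix becomes real. The effect is absent for circularly symmetric priors, but it exceeds a factor of two for very sparse Bernoulli-Gaussian signals with a large mean. These statements concern Algorithm 1, with the large system limit taken before the number of iterations grows. We have not addressed other decoders or non-Gaussian matrices.
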